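# Asymptotic Capacity Region and Tensor-Power Precoders for Many-User Multiple Access Wiretap Channels with Confidential and Open Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the Gaussian vector multiple access wiretap (MAC-WT) channel in which $K$ single-antenna users send confidential and open messages to a $B$-antenna receiver (Bob) in the presence of an $E$-antenna eavesdropper (Eve). The gains are constant and known to all parties. We propose that each user spread its symbols with the $p$-th tensor power of its own channel to Eve. This leaves Eve at most $(E+p)/(p+1)$ dimensions per channel use. We also prove a converse valid for all codes. For gains drawn from the i.i.d. Rayleigh law, a fixed total signal-to-noise ratio per antenna at Bob, and $B\to\infty$ with $E/B$ fixed and $K/B\to\infty$, the following hold with probability tending to one. If $K$ grows faster than every power of $B$, the whole capacity region is within $\ell_1$ distance $o(B)$ of the region without an eavesdropper, even if Eve is noiseless. Polynomially many users suffice to keep any fixed fraction below one of the sum capacity secret. If $K=o(B^2)$, every code loses a constant fraction of the sum capacity to secrecy. Finally, if Eve has at least as many antennas as Bob and no more noise, symbol-by-symbol Gaussian precoding gives a sum secrecy rate of only $o(B)$ whenever $\log K=o(B)$.

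## I. Introduction

Physical layer security uses the difference between two channels to hide a message without a key [1]. A transmitter with more antennas than the eavesdropper can simply send in her null space [2]. This is not possible in an uplink, where the transmit antennas belong to users who encode independently. It is therefore natural to ask how much of the throughput of a large uplink can be kept secret.

Tekin and Yener introduced the Gaussian MAC-WT channel [3] and its version with open messages [4]. Xu, Yang, Wong and Caire [5] corrected the region of [4], extended it to the Gaussian vector (GV) channel, and designed precoders for the sum secrecy rate. They showed that the rate spent on confusing Eve can carry open messages. The region was enlarged in [6], [7], and [7] names a matching converse as an open problem. The sum secrecy capacity is known for degraded channels [3], [8].

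For non-degraded channels, several forms of alignment improve on these regions. Secure degrees of freedom were found for the scalar channel in [9] and for a two-user multi-antenna channel in [10]. These results concern the limit of infinite signal-to-noise ratio (SNR). The lattice scheme of [11] works at finite SNR against a single-antenna Eve. The linear schemes of [12], [13] need varying gains, and [14] obtains a multiuser gain by scheduling. To our knowledge, the first-order capacity at fixed SNR was not known when Eve's array is as large as Bob's.

In this paper we study that case in the constant-gain model of [5]. The contributions are as follows.

- We give a linear precoder that aligns the users at a multi-antenna Eve without any channel variation. For isotropic channel directions it approaches the whole MAC region within an explicit gap (Theorem 1). A variant does the same for the sum rate against an arbitrary channel to Eve, provided that Bob's directions are isotropic and independent of it (Theorem 2).
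- We prove an upper bound on the sum secrecy capacity with single-antenna users (Theorem 3). It uses the independence of the encoders, so it remains effective when cooperating users could null Eve.
- For Rayleigh gains at fixed SNR, these bounds determine the capacity region to first order when $K$ is superpolynomial in $B$. They also show that secrecy has a first-order cost when $B\ll K\ll B^2$ (Theorem 4).
- For Rayleigh gains, an Eve at least as strong as Bob, and subexponential $K$, we show that even the global optimum of the precoder problems in [5] is a vanishing fraction of the MAC sum capacity (Theorem 5).

Comparing the numbers of monomials of consecutive degrees is the idea behind Cadambe–Jafar alignment [15]. There, monomials in time-varying gains index the streams. Here, monomials in one user's constant gains index the time slots. Symmetric matrices and tensors play a related role in regenerating codes [16], [17]. Our converse combines the I-MMSE relation [18], a conditioning step like that in the proof of Stam's inequality [19], and complex Hermite expansions [20].

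Section II gives the model. Section III presents the precoders, and Section IV the converse. Section V treats large systems, and Section VI concludes. The longer proofs are in the appendices.

*Notations:* Logarithms are natural. We write $\mathcal K=\{1,\dots,K\}$, $\bar{\mathcal S}=\mathcal K\setminus\mathcal S$, and $x(\mathcal S)=\sum_{k\in\mathcal S}x_k$. The superscript $H$ denotes the conjugate transpose. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms. Inner products are conjugate-linear in the first argument. The letter $c$ denotes positive absolute constants.

## II. GV MAC-WT Channel

### A. Channel Model

The outputs at Bob and Eve are

$$Y=\sum_{k=1}^K h_kX_k+N_{\rm B},\qquad Z=\sum_{k=1}^K g_kX_k+N_{\rm E},\tag{1}$$

where $h_k\in\mathbb C^B\setminus\{0\}$, $g_k\in\mathbb C^E$, $N_{\rm B}\sim\mathcal{CN}(0,I_B)$ and $N_{\rm E}\sim\mathcal{CN}(0,\sigma^2I_E)$. The noises are i.i.d. over time. When the gains are called random, they are drawn once, held fixed, and revealed to everyone.

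User $k$ has a secret message $M_k^{\rm s}$ and an open message $M_k^{\rm o}$, of rates $R_k^{\rm s}$ and $R_k^{\rm o}$. All messages are independent and uniform. Using private randomness, the user sends a length-$n$ sequence of energy at most $nP_k$, where $P_k>0$. A rate tuple is achievable if Bob decodes all messages with vanishing error probability and $I(M^{\rm s}_{\mathcal K};Z^n)\to0$.

The capacity region $\mathscr C$ is the closure of the set of achievable tuples. The sum secrecy capacity $C^{\rm s}$ is the maximum of $R^{\rm s}(\mathcal K)$ over $\mathscr C$. Our converses use only $I(M^{\rm s}_{\mathcal K};Z^n)=o(n)$, so all results also hold under the weak secrecy criterion of [5].

Write $h_k=\|h_k\|\hat h_k$ and $g_k=\|g_k\|\hat g_k$ with unit vectors $\hat h_k,\hat g_k$, called the directions. Define

$$\rho_k=P_k\|h_k\|^2,\quad \rho=\sum_k\rho_k,\quad \pi_k=\frac{\rho_k}{\rho},\quad K_*=\frac1{\max_k\pi_k},\quad \rho_{\rm E}=\sum_k\frac{P_k\|g_k\|^2}{\sigma^2}.$$

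Thus $K_*$ is an effective number of users. It equals $K$ when Bob receives all users at the same power.

### B. The Secrecy Gap

Let $\mathscr P$ be the set of $R\in\mathbb R_+^K$ such that

$$R(\mathcal S)\le B\log\big(1+\rho(\mathcal S)/B\big),\qquad\forall\,\mathcal S\subseteq\mathcal K,\tag{2}$$

and put $C=B\log(1+\rho/B)$. By concavity of the logarithm, $\mathscr P$ contains the capacity region of Bob's MAC without Eve. Hence $C^{\rm s}\le C$ and

$$\mathscr C\subseteq\mathscr O:=\{(R^{\rm s},R^{\rm o})\in\mathbb R_+^{2K}:R^{\rm s}+R^{\rm o}\in\mathscr P\}.$$

The *secrecy gap* $\Delta$ is the largest $\ell_1$ distance from a point of $\mathscr O$ to $\mathscr C$. It measures the loss summed over all $2K$ messages. In particular, $C-C^{\rm s}\le\Delta$.

## III. Precoder Design and Achievable Regions

### A. Tensor-Power Precoders

Fix an integer $p\ge0$, and put

$$D=\binom{E+p-1}{p},\qquad r=\frac{E+p}{p+1}.\tag{3}$$

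The space $\mathrm{Sym}^p(\mathbb C^E)$ of symmetric tensors has dimension $D$, and $\mathrm{Sym}^{p+1}(\mathbb C^E)$ has dimension $rD$. Identify the former isometrically with $\mathbb C^D$. Over $D$ consecutive channel uses, user $k$ sends

$$\sqrt{DP_k}\,\big(\sqrt{1-t}\,U_k+\sqrt t\,J_k\big)\,v_k,\qquad v_k=\hat g_k^{\otimes p}.\tag{4}$$

Here $U_k\sim\mathcal{CN}(0,1)$ is a code symbol, $J_k\sim\mathcal{CN}(0,1)$ is independent artificial noise, and $t\in[0,1)$. The vector $v_k$ depends only on the user's own channel to Eve.

Eve receives user $k$ along $\hat g_k\otimes v_k=\hat g_k^{\otimes(p+1)}$, which is again symmetric. All users therefore fall into $rD$ of her $ED$ dimensions. Bob receives user $k$ along $\hat h_k\otimes v_k$, and these vectors can fill all of his $BD$ dimensions.

The next lemma turns this into rates. It is a Gaussian form of the coding theorem in [7], and we prove it for completeness.

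**Lemma 1.** *Use the signaling (4) with any block length $D$ and any unit vectors $v_k$, and let $Y,Z$ be the outputs for one block. Put $f(\mathcal S)=I(U_{\mathcal S};Y|U_{\bar{\mathcal S}})/D$, and suppose that $\ell=I(U_{\mathcal K};Z)/D$ is finite. If $R\ge0$ and $R(\mathcal S)\le f(\mathcal S)$ for all $\mathcal S$, then $\mathscr C$ contains a tuple with $R^{\rm s}+R^{\rm o}=R$ and $R^{\rm o}(\mathcal K)\le\ell$.*

*Proof:* See Appendix A. □

For example, let $B=E=4$, $K=16$, $p=1$ and $t=0$, with generic gains. In four channel uses Bob sees 16 dimensions and Eve sees 10. The sum secrecy rate therefore grows as $\frac32\log\mathrm{SNR}$. The symbol-by-symbol rate of [5] stays bounded on this channel. Indeed, by the Cauchy–Binet formula, it is the logarithm of a ratio of two polynomials in the powers that have the same monomials and positive coefficients.

### B. Main Results

Define

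$$\Lambda(t)=r\log\frac{r+\rho_{\rm E}}{r+t\rho_{\rm E}},\qquad L=\min\Big\{r\log\Big(1+\frac{\rho_{\rm E}}r\Big),\ r+r\log\Big(1+\frac\rho r\Big)\Big\}.\tag{5}$$

We allow $\sigma=0$. In that case we take $\rho_{\rm E}=\infty$, $t>0$ and $\Lambda(t)=r\log(1/t)$. One of the choices $t=0$ and $t=r/(r+\rho)$ always gives $t\rho+\Lambda(t)\le L$.

**Theorem 1.** *Let the norms of the gains be arbitrary, and let the $2K$ directions be independent and uniformly distributed. For each $p\ge0$ there is a function $\eta\ge0$ of the directions, with*

$$\mathbb E\eta\le\sqrt{\frac{BD}{K_*}}+\frac12\sqrt{\frac1B+\frac pE},\tag{6}$$

*such that the following holds. For every $t$ and every $R\in\mathscr P$, the region $\mathscr C$ contains a tuple with $R^{\rm s}+R^{\rm o}\le R$ and*

$$\sum_k(R_k-R_k^{\rm s}-R_k^{\rm o})\le(\eta+t)\rho,\qquad R^{\rm o}(\mathcal K)\le\Lambda(t).\tag{7}$$

*Consequently, $\Delta\le\eta\rho+L$.*

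*Proof:* See Appendix B. □

For the sum rate, no model of Eve's channel is needed.

**Theorem 2.** *Fix arbitrary vectors $g_1,\dots,g_K$ and arbitrary norms $\|h_k\|$. Let the $\hat h_k$ be independent and uniformly distributed. For each $p\ge0$ there is a function $\eta\ge0$ of the directions, with $\mathbb E\eta\le\sqrt{BD/K_*}$, such that for every $t$ the region $\mathscr C$ contains a tuple with*

$$R^{\rm s}(\mathcal K)+R^{\rm o}(\mathcal K)\ge(1-\eta)C-t\rho,\qquad R^{\rm o}(\mathcal K)\le\Lambda(t).$$

*Consequently,*

$$(1-\eta)C-L\le C^{\rm s}\le C.\tag{8}$$

*Proof:* See Appendix C. □

**Remark 1.** The variable $\eta$ does not change when all powers are scaled together. For $r\le B$ we also have $L\le(r/B)C+r\log(eB/r)$. Thus the relative loss in (8) is controlled uniformly over all $\rho/B$ bounded away from zero. If $B$ and $E$ are fixed and $K_*\to\infty$, we may let $p\to\infty$ slowly. Then $r\to1$, so Eve is reduced to one dimension however many antennas she has.

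**Remark 2.** Both theorems extend to multi-antenna users. Suppose that the matrices $H_k$ are independent and that their laws are invariant under unitary multiplication on the left. For Theorem 1, assume the same of the $G_k$, independently of the $H_k$. Each user beamforms along a top right singular vector of $H_k$. Conditioned on the Gram matrices, the resulting channel satisfies the hypotheses with $\rho_k=P_k\|H_k\|^2$. The bound (2) remains valid for all input covariances.

## IV. A Converse for Independent Encoders

The precoder with $p=1$ works because the vectors $\hat g_k\otimes\hat g_k$ are linearly dependent once $K>E(E+1)/2$. We now show that when such quadratic embeddings are nearly orthogonal, every code is limited.

For a Hermitian $K\times K$ matrix $A$, let

$$\|A\|_\pi=\sup\Big|\sum_{k,l}A_{kl}\langle y_k,y_l\rangle\Big|,$$

where the $y_k$ range over vectors in a Hilbert space with $\|y_k\|^2\le\pi_k$. Note that $\|A\|_\pi\le\|A\|$. Put $\Gamma_{kl}=\hat g_k^H\hat g_l$. Let $\Phi$ and $\Psi$ have zero diagonals and off-diagonal entries

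$$\Phi_{kl}=\Gamma_{kl}^2,\qquad\Psi_{kl}=|\Gamma_{kl}|^2-1/E,$$

and set $\theta=2\|\Phi\|_\pi+\|\Psi\|_\pi$.

The following inequality compares Eve with a receiver that hears each user without interference. It holds for arbitrary input laws and any block length.

**Lemma 2.** *Let $X_1,\dots,X_K\in\mathbb C^n$ be independent, with $\operatorname{tr}\operatorname{Cov}X_k\le\mathcal E\pi_k$. Put $Q=\sum_k\operatorname{Cov}X_k$. With standard complex Gaussian noises $N_k$ and $N$,*

$$0\le\sum_kI(X_k;X_k+N_k)-I\Big(X_{\mathcal K};\sum_k\hat g_k\otimes X_k+N\Big)\le\theta\mathcal E+\frac{\operatorname{tr}Q^2}{2E}.\tag{9}$$

*Proof:* See Appendix D. □

**Theorem 3.** *Consider any channel (1) with $\sigma>0$ and all $g_k\ne0$. Put $\gamma_k=\|g_k\|^2/(\sigma^2\|h_k\|^2)$, $\gamma=\min_k\gamma_k$ and $\kappa=\max_k\gamma_k/\gamma$. Then*

$$C^{\rm s}\le\Big(1-\frac s2\Big)C+\kappa\theta\rho,\qquad s=\min\Big\{\gamma,\ \frac{C}{\rho\,(1+\kappa^2B/E)}\Big\}.\tag{10}$$

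*If $\gamma\ge1$, then also*

$$C^{\rm s}\le\kappa\rho\Big(\theta+\sqrt{B/E}\Big).\tag{11}$$

*Proof:* See Appendix E. □

**Lemma 3.** *If the $\hat g_k$ are independent and uniformly distributed, then*

$$\mathbb E\theta\le c\,\frac K{K_*}\Big(\frac{\sqrt K}E+\frac K{E^2}\Big).$$

*Proof:* See Appendix F. □

## V. Large Systems with Rayleigh Gains

In this section all entries of the $h_k$ and $g_k$ are i.i.d. $\mathcal{CN}(0,1)$, and $P_k=P/K$. The numbers $P>0$ and $\sigma$ are fixed. We let

$$B\to\infty,\qquad E/B\to\beta\in(0,\infty),\qquad K/B\to\infty.$$

All $o(\cdot)$ terms that involve the gains are understood in probability. Here $C=B\log(1+P)+o(B)$. By Theorem 2 with $p=t=0$, the sum capacity of Bob's MAC is $C-o(B)$.

### A. Capacity Region

**Theorem 4.** *In this setting the following hold.*

*1) If $\log K/\log B\to\infty$, then $\Delta=o(B)$ for every $\sigma\ge0$. In particular, $C^{\rm s}=B\log(1+P)+o(B)$.*

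*2) If $K/B^{p+1}\to\infty$ for a fixed integer $p\ge0$, then for every $\sigma\ge0$,*

$$\frac\Delta B\le\frac\beta{p+1}\min\Big\{\log\Big(1+\frac{(p+1)P}{\sigma^2}\Big),\ 1+\log\Big(1+\frac{(p+1)P}\beta\Big)\Big\}+o(1).\tag{12}$$

*3) If $K=o(B^2)$, then for every $\sigma\ge0$,*

$$\frac{C^{\rm s}}C\le1-\frac12\min\Big\{\frac\beta{\sigma^2},\ \frac{\beta\log(1+P)}{(1+\beta)P}\Big\}+o(1).$$

*If in addition $\beta>\sigma^2$, then $C^{\rm s}\le BP/\sqrt\beta+o(B)$.*

*Proof:* The directions are uniform and independent of the norms, so we may condition on the norms. The law of large numbers gives $\rho/B\to P$ and $\rho_{\rm E}/E\to P/\sigma^2$.

Since $\mathbb Ee^{\|h_k\|^2/2}=2^B$, we have $\max_k\|h_k\|^2\le2B+2\log K$ with probability at least $1-(2/e)^B$. Hence $K/B^{p+1}\to\infty$ implies $K_*/B^{p+1}\to\infty$. As $D\le E^p$, (6) then gives $\eta\to0$, and Theorem 1 proves 2). Under the hypothesis of 1), (12) holds for every $p$, and its main term tends to zero as $p\to\infty$.

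For 3), we may assume $\sigma>0$, because $C^{\rm s}$ is nondecreasing in $\sigma$ and the bounds do not depend on $\sigma$ when it is small. When $K\le B^2$, the ratios $\|h_k\|^2/B$ and $\|g_k\|^2/E$ tend to one uniformly in $k$. So $\kappa\to1$, $\gamma\to\beta/\sigma^2$ and $K_*/K\to1$. Lemma 3 gives $\theta\to0$, and Theorem 3 applies. □

Fix $P$ and $\sigma$, and take $\beta$ large. By 3), only a small fraction of the sum capacity can be secret when $K=o(B^2)$. By 2), almost all of it can be secret when $K$ is a sufficiently high power of $B$. The total transmit power is the same in both cases.

### B. Comparison with Symbol-by-Symbol Precoders

Let $H=[h_1,\dots,h_K]$ and $G=[g_1,\dots,g_K]$. For a diagonal power matrix $F\succeq0$, put

$$\varphi_{\rm B}(F)=\log\det(I+HFH^H),\qquad\varphi_{\rm E}(F)=\log\det(I+GFG^H/\sigma^2).$$

Define

$$R_{\rm sym}=\sup\ \sum_i\alpha_i\big[\varphi_{\rm B}(F_i)-\varphi_{\rm B}(F_i')-\varphi_{\rm E}(F_i)+\varphi_{\rm E}(F_i')\big].\tag{13}$$

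The supremum is over time fractions $\alpha_i$ and diagonal matrices $0\preceq F_i'\preceq F_i$ with $\sum_i\alpha_i\operatorname{tr}F_i\le P$. This upper-bounds the optimal values of both sum secrecy rate problems in [5, Sec. IV]. It also allows user selection, power control over time, and Gaussian cooperative jamming with powers $F_i'$.

**Theorem 5.** *In the setting of this section, if $E\ge B$, $0<\sigma\le1$ and $\log K=o(B)$, then $R_{\rm sym}=o(B)$.*

*Proof:* See Appendix G. □

For instance, let $E=B$, $\sigma=1$ and $K=B^3$, so that Bob and Eve are statistically identical. Then $R_{\rm sym}=o(B)$. The precoder (4) with $p=1$ and $t=0$ achieves a sum secrecy rate of at least

$$B\Big[\log(1+P)-\tfrac12\log(1+2P)\Big]-o(B),$$

which is linear in $B$ for every $P>0$. By (7), open messages simultaneously raise the total rate to $C-o(B)$.

## VI. Conclusions

Spreading each user with a tensor power of its channel to Eve aligns the users at her array over constant channels. For Rayleigh gains at fixed SNR, this gives the capacity region with confidential and open messages to first order when the number of users is superpolynomial in the array size. A converse for all codes shows that $o(B^2)$ users cannot achieve the same.

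The scheme needs knowledge of Eve's channel, as in [5], and very many users. When $K$ is a fixed power of $B$, our upper and lower bounds do not match, and the exact first-order capacity remains open.

## Appendix A: Proof of Lemma 1

The region $\mathscr C$ is closed. By slightly scaling down the inputs and the rates, we may therefore assume that the mean powers are strictly below $P_k$, and that $R(\mathcal S)<f(\mathcal S)$ whenever $R(\mathcal S)>0$.

**Rate splitting.** Let $\mathcal A$ be an inclusion-minimal maximizer of $R(\mathcal A)-I(U_{\mathcal A};Z|U_{\bar{\mathcal A}})/D$. Put $V=U_{\bar{\mathcal A}}$, and $q(\mathcal S)=I(U_{\mathcal S};Z|V)/D$ for $\mathcal S\subseteq\mathcal A$. Comparing $\mathcal A$ with $\mathcal A\setminus\mathcal S$ and with $\mathcal K$ gives

$$R(\mathcal S)>q(\mathcal S)\quad(\emptyset\ne\mathcal S\subseteq\mathcal A),\qquad R(\bar{\mathcal A})+q(\mathcal A)\le\ell.$$

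Take a minimal vector $x\le R$ on $\mathcal A$ with $x(\mathcal S)\ge q(\mathcal S)$ for all $\mathcal S\subseteq\mathcal A$. Every index lies in a tight set. Since the $U_k$ are independent, $q$ is supermodular, so unions of tight sets are tight. Hence $x(\mathcal A)=q(\mathcal A)$.

Set $R^{\rm o}=(1-\epsilon)x+\epsilon R$ on $\mathcal A$, set $R^{\rm o}=R$ elsewhere, and let $R^{\rm s}=R-R^{\rm o}$. Then $R^{\rm o}(\mathcal S)>q(\mathcal S)$ for nonempty $\mathcal S\subseteq\mathcal A$, and $R^{\rm o}(\mathcal K)\le\ell+\epsilon R(\mathcal K)$.

**Coding.** Let $n$ be a multiple of $D$. For each message pair, user $k$ draws $n/D$ i.i.d. symbols $U_k$. By the MAC coding theorem, Bob's error probability averaged over the codebooks $\mathcal C$ tends to zero.

**Leakage.** We use the resolvability argument of [21], [22]. Bold letters denote whole sequences. Put

$$\imath_{\mathcal S}=\log\frac{p(\mathbf Z|\mathbf U_{\mathcal S},\mathbf V)}{p(\mathbf Z|\mathbf V)},$$

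where the densities are those of i.i.d. inputs. If $\sigma=0$, they are densities on the span of Eve's signal. Since $\mathbf V$ is independent of the secret messages given $\mathcal C$,

$$I(M^{\rm s}_{\mathcal K};\mathbf Z|\mathcal C)\le\mathbb E\log\frac{p(\mathbf Z|M^{\rm s}_{\mathcal K},\mathbf V,\mathcal C)}{p(\mathbf Z|\mathbf V)}\le\mathbb E\log\Big(1+\sum_{\emptyset\ne\mathcal S\subseteq\mathcal A}e^{\imath_{\mathcal S}-nR^{\rm o}(\mathcal S)}\Big).$$

For the second step, write the numerator as an average over the open messages of $\mathcal A$. Group them by the set $\mathcal S$ on which they agree with the transmitted ones, and apply Jensen's inequality to the codewords that were not sent.

For $0<\lambda\le1$, the right side is at most $\lambda^{-1}\sum_{\mathcal S}\mathbb Ee^{\lambda(\imath_{\mathcal S}-nR^{\rm o}(\mathcal S))}$. Each $\imath_{\mathcal S}$ has mean $nq(\mathcal S)$ and is a sum of i.i.d. quadratic polynomials in Gaussian variables. For small $\lambda$ the bound therefore decays exponentially in $n$.

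**Power.** A user whose sequence violates the energy constraint sends zero instead. This happens with exponentially small probability $\delta_n$. It adds at most $\delta_n$ to the error probability. It adds at most $h_2(\delta_n)+\delta_nnR(\mathcal K)$ to the leakage, where $h_2$ is the binary entropy. Good codebooks thus exist, and we let $\epsilon\to0$. □

## Appendix B: Proof of Theorem 1

### A. Eve's Information

After division by $\sigma^2$, Eve's signal covariance has trace $D\rho_{\rm E}$ and rank at most $rD$. If its eigenvalues are $\lambda_i$, then

$$I(U_{\mathcal K};Z)=\sum_i\log\frac{1+\lambda_i}{1+t\lambda_i}\le D\Lambda(t),\tag{14}$$

because the summand is concave and vanishes at zero. If $\sigma=0$, each dimension of the signal space contributes $\log(1/t)$, and (14) still holds.

### B. Bob's Rates

Put $m=BD$, $w_k=\hat h_k\otimes v_k$, and

$$W_{\mathcal S}=\sum_{k\in\mathcal S}\pi_kw_kw_k^H,\qquad\eta_{\mathcal S}=\frac12\Big\|W_{\mathcal S}-\frac{\pi(\mathcal S)}mI\Big\|_1,\qquad\eta=\max_{\mathcal S}\eta_{\mathcal S}.$$

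Then

$$\begin{aligned}Df(\mathcal S)&=\log\det\big(I+D\rho(W_{\mathcal S}+tW_{\bar{\mathcal S}})\big)-\log\det(I+tD\rho W_{\mathcal K})\\&\ge\log\det(I+D\rho W_{\mathcal S})-tD\rho.\end{aligned}$$

For nonempty $\mathcal S$, the eigenvalues $\mu_i$ of $W_{\mathcal S}$ have mean $\bar\mu=\pi(\mathcal S)/m$, and $\sum_i(\bar\mu-\mu_i)^+=\eta_{\mathcal S}$. By concavity,

$$\log(1+D\rho\mu_i)\ge\min\{1,\mu_i/\bar\mu\}\log(1+D\rho\bar\mu).$$

Summing over $i$ gives

$$f(\mathcal S)\ge\Big(1-\frac{\eta_{\mathcal S}}{\pi(\mathcal S)}\Big)B\log\Big(1+\frac{\rho(\mathcal S)}B\Big)-t\rho.\tag{15}$$

Since $B\log(1+\rho(\mathcal S)/B)\le\rho\,\pi(\mathcal S)$, every $R\in\mathscr P$ satisfies $f(\mathcal S)\ge R(\mathcal S)-(\eta+t)\rho$.

The function $f$ is monotone and submodular. By Edmonds' formula [23], the largest sum of a vector $0\le R'\le R$ with $R'(\mathcal S)\le f(\mathcal S)$ for all $\mathcal S$ is

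$$\min_{\mathcal S}\big[f(\mathcal S)+R(\bar{\mathcal S})\big]\ge R(\mathcal K)-(\eta+t)\rho.$$

Lemma 1 applied to $R'$, together with (14), proves (7).

Open messages can be replaced by private randomness, and any part of a secret message can be declared open. Every point of $\mathscr O$ is therefore within $(\eta+t)\rho+\Lambda(t)$ of $\mathscr C$. Optimizing $t$ gives $\Delta\le\eta\rho+L$.

### C. The Bound on $\eta$

By Schur's lemma, $\mathbb Ew_kw_k^H=I/m$. For Hermitian $A$ with $\|A\|\le1$, put $\phi_A(w)=w^HAw-\operatorname{tr}A/m$. This has mean zero. By duality of the trace and operator norms,

$$2\eta=\sup_A\sum_k\pi_k\,\phi_A(w_k)^+.$$

Let $\varepsilon_k$ be independent random signs. We use symmetrization and the contraction principle [24, Ch. 4]. The latter says that applying 1-Lipschitz functions to the terms of a Rademacher sum does not increase its expected supremum. This gives

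$$\begin{aligned}2\mathbb E\eta&\le\sup_A\mathbb E\phi_A(w_1)^++2\,\mathbb E\Big\|\sum_k\varepsilon_k\pi_k(w_kw_k^H-I/m)\Big\|_1\\&\le\tfrac12\sup_A\sqrt{\operatorname{Var}\phi_A(w_1)}+2\sqrt{m/K_*}.\end{aligned}$$

The last step uses $\|\cdot\|_1\le\sqrt m\,\|\cdot\|_F$ and $\sum_k\pi_k^2\le1/K_*$.

The function $\phi_A(\hat h\otimes\hat g^{\otimes p})$ does not depend on the phase of $\hat g$. A unit variation of $\hat g$ orthogonal to $\hat g$ moves $\hat g^{\otimes p}$ at speed $\sqrt p$. The spherical gradients in $\hat h$ and $\hat g$ thus have norms at most $2$ and $2\sqrt p$. The unit sphere of $\mathbb C^d$ has spectral gap $2d-1\ge d$, so the Poincaré inequality gives $\operatorname{Var}\phi_A\le4/B+4p/E$. This proves (6). □

## Appendix C: Proof of Theorem 2

We split the users into groups in which the spreading vectors can be made a tight frame. This is the radial isotropic transformation of Barthe and Forster [25], [26], applied repeatedly as in [27]. We include the argument. Put $z_k=\hat g_k^{\otimes p}\in\mathbb C^D$.

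**One group.** Among the nonempty sets of users not yet assigned, choose $\mathcal S$ to maximize $\pi(\mathcal S)/d$, where $d=\dim\operatorname{span}\{z_k:k\in\mathcal S\}$. Break ties by taking $d$ smallest, and put $b=\pi(\mathcal S)$. Every nonzero proper subspace $V$ of this span then contains vectors of total weight $\pi(V)<(b/d)\dim V$.

Minimize $\psi(A)=\sum_{k\in\mathcal S}\pi_k\log(z_k^HAz_k)$ over positive definite operators on the span with $\det A=1$. To see that the minimum is attained, take an unbounded sequence of such operators, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Pass to a subsequence whose eigenvectors converge to $e_1,\dots,e_d$, and put $V_i=\operatorname{span}(e_i,\dots,e_d)$. For $z_k\in V_i\setminus V_{i+1}$, the ratio $z_k^HAz_k/\lambda_i$ is eventually bounded away from zero. Summation by parts gives

$$\psi(A)\ge\sum_{i=2}^d\Big[\frac bd\dim V_i-\pi(V_i)\Big]\log\frac{\lambda_{i-1}}{\lambda_i}-O(1)\to\infty.$$

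At a minimizer, the first-order condition says that the unit vectors $v_k=A^{1/2}z_k/\|A^{1/2}z_k\|$ satisfy

$$\sum_{k\in\mathcal S}\frac{\pi_k}b\,v_kv_k^H=\frac{I_d}d.\tag{16}$$

**Eve's dimension.** The vectors $\hat g_k\otimes v_k$, $k\in\mathcal S$, span a space of the same dimension $d'$ as the vectors $\hat g_k^{\otimes(p+1)}$. We claim that $d'\le rd$.

Call a monomial $x^\alpha$ in $E$ variables *standard* if, on the points $\{\hat g_k:k\in\mathcal S\}$, it is not a linear combination of lexicographically smaller monomials of the same degree. There are $d$ standard monomials of degree $p$ and $d'$ of degree $p+1$. Every divisor of a standard monomial is standard. Summing over standard monomials only,

$$(p+1)d'=\sum_{|\alpha|=p+1}\sum_{i=1}^E\alpha_i\le\sum_{|\alpha'|=p}\sum_{i=1}^E(\alpha_i'+1)=(E+p)d.$$

**All groups.** Repeat the construction until every user is assigned. This gives groups $\mathcal S_j$ with weights $b_j$ and dimensions $d_j$. Put $a_j=\sum_{i\ge j}b_i$. The choice of $\mathcal S_j$ ensures $b_j/d_j\ge a_j/D$.

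Group $j$ transmits alone for a fraction $b_j$ of the time. It uses (4) with block length $d_j$, powers $P_k/b_j$, and the vectors in (16). Bob's total SNR in this period is $\rho$. Put

$$\eta_j=\frac12\Big\|\sum_{k\in\mathcal S_j}\frac{\pi_k}{b_j}w_kw_k^H-\frac I{Bd_j}\Big\|_1,\qquad w_k=\hat h_k\otimes v_k.$$

The groups and the $v_k$ do not depend on the $\hat h_k$. So the sum has independent terms, and by (16) its mean is $I/(Bd_j)$. Hence

$$\mathbb E\eta_j\le\frac12\sqrt{Bd_j\sum_{k\in\mathcal S_j}\frac{\pi_k^2}{b_j^2}}\le\frac12\sqrt{\frac{BD}{K_*a_j}}.$$

Let $\eta=\sum_jb_j\eta_j$. Since $\sum_jb_j/\sqrt{a_j}\le\int_0^1x^{-1/2}dx=2$, we get $\mathbb E\eta\le\sqrt{BD/K_*}$.

By (15) and Lemma 1, group $j$ achieves a total rate of at least $(1-\eta_j)C-t\rho$ in its period. By (14) and the rank bound, its open rate is at most $\Lambda(t)$ evaluated at Eve's total SNR in that period. These SNRs average to $\rho_{\rm E}$, and $\Lambda(t)$ is concave in $\rho_{\rm E}$. Averaging over $j$ completes the proof. □

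## Appendix D: Proof of Lemma 2

We may assume that the inputs have zero mean. For $\tau\in[0,1]$, put

$$W=\sum_k\hat g_k\otimes X_k,\quad Z_\tau=\sqrt\tau\,W+N,\quad N_k=(\hat g_k^H\otimes I_n)N,\quad T_k=\sqrt\tau X_k+N_k.$$

Given all inputs other than $X_k$, the vector $T_k$ is a sufficient statistic of $Z_\tau$ for $X_k$. The chain rule and independence then give the lower bound in (9).

**Reduction to cross terms.** Let $\hat X_k=\mathbb E[X_k|T_k]$, and let $\Sigma_k$ be the covariance of $X_k-\hat X_k$. By sufficiency,

$$\hat X_k=\mathbb E\big[X_k\,\big|\,Z_\tau,(X_l)_{l\ne k}\big].$$

The tower property gives $\mathbb E[W|Z_\tau]=\mathbb E[\sum_k\hat g_k\otimes\hat X_k|Z_\tau]$. By Jensen's inequality,

$$\mathbb E\big\|\mathbb E[W|Z_\tau]\big\|^2\le\sum_k\mathbb E\|\hat X_k\|^2+\Xi,\qquad\Xi=\sum_{k\ne l}\Gamma_{kl}\,\mathbb E[\hat X_k^H\hat X_l].$$

Independence gives $\mathbb E\|W\|^2=\sum_k\mathbb E\|X_k\|^2$. Therefore

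$$\sum_k\operatorname{mmse}(X_k|T_k)-\operatorname{mmse}(W|Z_\tau)\le\Xi.\tag{17}$$

**Hermite expansion.** Given $N$, the estimates $\hat X_k$ are independent, and $\mathbb E[\hat X_k|N]$ is a function $\psi_k(N_k)$. So for $k\ne l$,

$$\mathbb E[\hat X_k^H\hat X_l]=\mathbb E[\psi_k(N_k)^H\psi_l(N_l)].$$

View $\psi_k$ as an element of the $\mathbb C^n$-valued $L^2$ space of the standard complex Gaussian measure. Then $\|\psi_k\|^2\le\mathbb E\|X_k\|^2\le\mathcal E\pi_k$.

This space is the orthogonal sum of the complex Hermite spaces of bidegree $(i,j)$, $i,j\ge0$ [20]. Mehler's formula states the following. If $N'$ and $N''$ are independent standard complex Gaussian vectors, $|z|\le1$, and $\psi$ has bidegree $(i,j)$, then

$$\mathbb E\big[\psi(zN'+\sqrt{1-|z|^2}\,N'')\,\big|\,N'\big]=z^i\bar z^j\psi(N').$$

Write $\psi_k=\sum_{i,j}\psi_k^{ij}$. Since $\mathbb E[N_lN_k^H]=\bar\Gamma_{kl}I_n$, we obtain

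$$\Xi=\sum_{i,j\ge0}\ \sum_{k\ne l}\Gamma_{kl}^{\,j+1}\,\bar\Gamma_{kl}^{\,i}\,\langle\psi_k^{ij},\psi_l^{ij}\rangle.\tag{18}$$

The term $(0,0)$ vanishes because $\mathbb EX_k=0$. We split the others into three families.

*Terms with $j\ge1$.* Put

$$y_k=\bigoplus_{i\ge0,\,j\ge1}\psi_k^{ij}\otimes\hat g_k^{\otimes(j-1)}\otimes\overline{\hat g_k}^{\,\otimes i}.$$

Then $\|y_k\|^2\le\mathcal E\pi_k$, and these terms sum to $\sum_{k,l}\Phi_{kl}\langle y_k,y_l\rangle\le\mathcal E\|\Phi\|_\pi$.

*Terms with $j=0$ and $i\ge2$.* Put $y_k=\bigoplus_{i\ge2}\psi_k^{i0}\otimes\hat g_k\otimes\overline{\hat g_k}^{\,\otimes(i-2)}$. These terms sum to $\sum_{k,l}\bar\Phi_{kl}\langle y_k,y_l\rangle\le\mathcal E\|\Phi\|_\pi$, because conjugation preserves $\|\cdot\|_\pi$.

*The term $(1,0)$.* The function $\psi_k^{10}$ is linear, with matrix $\mathbb E[\hat X_kN_k^H]$. The error $X_k-\hat X_k$ is orthogonal to $T_k$ and to $\hat X_k$, and $X_k$ is independent of $N_k$. Hence

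$$\mathbb E[\hat X_kN_k^H]=\mathbb E\big[(\hat X_k-X_k)(T_k-\sqrt\tau X_k)^H\big]=\sqrt\tau\,\Sigma_k.$$

Since $0\preceq\sum_k\Sigma_k\preceq Q$, this term equals

$$\sum_{k,l}\Psi_{kl}\langle\psi_k^{10},\psi_l^{10}\rangle+\frac\tau E\sum_{k\ne l}\operatorname{tr}(\Sigma_k\Sigma_l)\le\mathcal E\|\Psi\|_\pi+\frac\tau E\operatorname{tr}Q^2.$$

**Integration.** We have shown that $\Xi\le\theta\mathcal E+\tau\operatorname{tr}Q^2/E$. In complex Gaussian noise, the derivative of the mutual information with respect to $\tau$ is the MMSE [18]. Integrating (17) over $[0,1]$ proves the upper bound in (9). □

## Appendix E: Proof of Theorem 3

Take any code of length $n$. Write $M_k=M_k^{\rm s}$ and $M=M_{\mathcal K}$. Let $X_k\in\mathbb C^n$ be user $k$'s transmitted sequence multiplied by $\|h_k\|$. The pairs $(M_k,X_k)$ are independent, and $\operatorname{tr}\operatorname{Cov}X_k\le n\rho_k$. With unit noises, the outputs are

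$$Y=\sum_k\hat h_k\otimes X_k+N_{\rm B},\qquad Z=\sum_k\sqrt{\gamma_k}\,\hat g_k\otimes X_k+N_{\rm E}.$$

After a unitary change of basis in $\mathbb C^n$, we may assume that $\sum_k\operatorname{Cov}X_k=B\operatorname{diag}(x_1,\dots,x_n)$. Then $\sum_ix_i\le n\rho/B$.

Choose numbers $0\le y_i\le\min\{1,\gamma\}x_i$, and let $A=\operatorname{diag}(\sqrt{y_i/x_i})$, with $0/0=0$. Both $A$ and $A/\sqrt\gamma$ are contractions. By filtering each antenna's sequence and adding noise, Bob and Eve can therefore form degraded outputs with unit noises:

$$Y'=\sum_k\hat h_k\otimes AX_k+N_{\rm B}',\qquad Z'=\sum_k\hat g_k\otimes\tilde X_k+N_{\rm E}',\qquad\tilde X_k=\sqrt{\gamma_k/\gamma}\,AX_k.$$

**Bob's loss from filtering.** We have $I(M;Y)-I(M;Y')\le I(X_{\mathcal K};Y|Y')$. Let $q_{bi}$ be the variance of the noiseless signal at antenna $b$ and coordinate $i$. By independence, $\sum_bq_{bi}=Bx_i$.

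The pair $(Y,Y')$ is the output of parallel degraded Gaussian wiretap channels. The conditional information is thus at most the sum over coordinates of its values for Gaussian inputs [28]. By concavity in $q_{bi}$,

$$I(M;Y)-I(M;Y')\le\sum_{b,i}\log\frac{1+q_{bi}}{1+A_{ii}^2q_{bi}}\le B\sum_i\log\frac{1+x_i}{1+y_i}.\tag{19}$$

**Comparison of $Y'$ and $Z'$.** Use the chain rule, and reveal the other users' inputs in the $k$-th term. Since $\gamma_k\ge\gamma$,

$$I(M;Y')\le\sum_kI(M_k;AX_k+N_k)\le\sum_kI(M_k;\tilde X_k+N_k).\tag{20}$$

Next, $I(M;Z')=I(\tilde X_{\mathcal K};Z')-I(\tilde X_{\mathcal K};Z'|M)$. Apply the upper bound in (9) to the first term, with $\mathcal E=\kappa n\rho$ and $Q\preceq\kappa B\operatorname{diag}(y_i)$. Apply the lower bound in (9) to the second term, noting that the inputs remain independent given $M$. This gives

$$I(M;Z)\ge I(M;Z')\ge\sum_kI(M_k;\tilde X_k+N_k)-\kappa\theta n\rho-\frac{\kappa^2B^2}{2E}\sum_iy_i^2.\tag{21}$$

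Combining (19)–(21),

$$\frac{I(M;Y)-I(M;Z)}n\le\kappa\theta\rho+\frac Bn\sum_i\Big[\log\frac{1+x_i}{1+y_i}+\frac{\kappa^2B}{2E}y_i^2\Big].\tag{22}$$

By Fano's inequality and secrecy, the left side is at least $R^{\rm s}(\mathcal K)-o(1)$.

**Proof of (10).** Take $y_i=s\log(1+x_i)$, which is allowed because $s\le\min\{1,\gamma\}$. Using $\log(1+y)\ge y-y^2/2$ and $\log^2(1+x)\le x$, the bracket in (22) is at most

$$(1-s)\log(1+x_i)+\frac{s^2}2\Big(1+\frac{\kappa^2B}E\Big)x_i.$$

This is concave and increasing in $x_i$. Hence

$$C^{\rm s}\le\kappa\theta\rho+(1-s)C+\frac{s^2}2\Big(1+\frac{\kappa^2B}E\Big)\rho.$$

The last term is at most $sC/2$ by the choice of $s$.

**Proof of (11).** Take $y_i=\min\{x_i,y_0\}$ with $y_0=\sqrt{E/B}/\kappa$. The logarithm in (22) is at most $[\log(x_i/y_0)]^+\le x_i/(ey_0)$, and $y_i^2\le x_iy_0$. So the bracket is at most $(1/e+1/2)\kappa x_i\sqrt{B/E}$. Averaging over $i$ gives (11). □

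## Appendix F: Proof of Lemma 3

Let $A$ be $\Phi$ or $\Psi$. Then $A_{kl}=\langle\xi_k,\xi_l\rangle$ for $k\ne l$, where $\xi_k=\hat g_k\otimes\hat g_k$ or $\xi_k=\hat g_k\hat g_k^H-I/E$, respectively. In both cases $\|\xi_k\|\le1$. Put

$$\nu=\max_{|x_k|,|y_l|\le1}|x^HAy|.$$

Grothendieck's inequality [29] says that replacing these scalars by vectors of norm at most one increases the maximum by at most an absolute factor. Hence $\|A\|_\pi\le c\nu/K_*$.

For a fixed unit vector $z$, we have $\langle\xi_k,z\rangle=q(\hat g_k)$, where $q$ is a homogeneous quadratic form in the real and imaginary parts. For $g\sim\mathcal{CN}(0,I_E)$,

$$\mathbb E|q(g)|^2\le2,\qquad\mathbb E\big[q(g)\,\big|\,g/\|g\|\big]=E\cdot q(g/\|g\|).$$

Gaussian quadratic forms have exponential tails on the scale of their $L^2$ norm. Jensen's inequality therefore gives

$$\mathbb E\exp\big(cE\,|\langle\xi_k,z\rangle|\big)\le2.\tag{23}$$

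Since $A$ has zero diagonal, it is four times the average, over all $\mathcal T\subseteq\mathcal K$, of its restriction to $\mathcal T\times\bar{\mathcal T}$. The unit disc lies in the convex hull of $\{\pm1\pm\mathrm i\}$. So $\nu$ is at most four times the average over $\mathcal T$ of

$$\max_y\sum_{k\in\mathcal T}|\langle\xi_k,z_y\rangle|,\qquad z_y=\sum_{l\notin\mathcal T}y_l\xi_l,\quad y_l\in\{\pm1\pm\mathrm i\}.$$

Condition on $(\xi_l)_{l\notin\mathcal T}$. There are at most $4^K$ choices of $y$. By (23) and independence, the conditional mean of this maximum is at most $c(K/E)\max_y\|z_y\|$. Moreover, $\|z_y\|^2\le2(K+\nu)$. Hence

$$\mathbb E\nu\le c\,\frac KE\sqrt{K+\mathbb E\nu}.$$

Solving this inequality gives $\mathbb E\nu\le cK(\sqrt K/E+K/E^2)$. □

## Appendix G: Proof of Theorem 5

The difference $\varphi_{\rm E}(F)-\varphi_{\rm E}(F')$ is a mutual information, so it does not increase when Eve discards antennas or adds noise. We may thus assume $E=B$ and $\sigma=1$. Then $\delta(F)=\varphi_{\rm B}(F)-\varphi_{\rm E}(F)$ has mean zero for each fixed $F$. Since $\log K=o(B)$, all columns of $H$ and $G$ have squared norm at most $2B$ with probability tending to one.

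Fix $P_0>0$. We first show that

$$\sup_{\operatorname{tr}F\le P_0}|\delta(F)|=o(B).\tag{24}$$

**A finite net.** We use Maurey's sampling argument. Draw $m$ independent indices, each equal to $k$ with probability $F_{kk}/P_0$ and void otherwise. Let $\hat F$ assign power $P_0/m$ to each draw. Then $\mathbb E\hat F=F$. On the event above, the mean over the draws of $\|H(\hat F-F)H^H\|_F^2$ is at most $4B^2P_0^2/m$, and likewise for $G$.

The map $A\mapsto\log\det(I+A)$ is 1-Lipschitz in trace norm on positive semidefinite matrices. So some outcome satisfies

$$|\delta(F)-\delta(\hat F)|\le4BP_0\sqrt{B/m}.$$

There are at most $(K+1)^m$ possible matrices $\hat F$.

**Concentration.** The gradient of $\varphi_{\rm B}(F)$ with respect to $H$ has norm

$$2\big\|(I+HFH^H)^{-1}HF\big\|_F\le\sqrt{\operatorname{tr}F},$$

because $\|(I+HFH^H)^{-1}HF^{1/2}\|\le1/2$. The same holds for $G$. Gaussian concentration gives

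$$\mathbb E\max_{\hat F}|\delta(\hat F)|\le c\sqrt{P_0\,m\log(K+1)}.$$

With $m=\lceil B^{3/2}/\sqrt{\log K}\rceil$, both bounds are $o(B)$. This proves (24).

**High-power slots.** If $\operatorname{tr}F_i>P_0$, the bracket in (13) is at most

$$\varphi_{\rm B}(F_i)\le B\log(1+2\operatorname{tr}F_i)\le B\operatorname{tr}F_i\,\frac{\log(1+2P_0)}{P_0}.$$

Together with (24), this gives $R_{\rm sym}\le o(B)+BP\log(1+2P_0)/P_0$. Letting $P_0\to\infty$ completes the proof. □
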